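# The rate at which the recursive $I+S_{max}$ preconditioner accelerates the Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a symmetric, nonsingular, diagonally dominant Z-matrix of order $n$ that couples neighboring points of a $d$-dimensional grid. We prove that $k$ steps of the $I+S_{max}$ preconditioner divide the number of Gauss-Seidel sweeps needed to halve the error by at least $c\,k^{2/(d+1)}$, up to an additive term $O(\log(n\operatorname{cond}A))$. The constants do not depend on the mesh size, the coefficients or the ordering of the unknowns. For every $d\ge2$ the exponent is best possible in this class, as examples with coefficients of polynomial contrast show. The two-dimensional exponent $2/3$ agrees with published iteration counts for a porous media benchmark.

**Keywords:** Preconditioning, Gauss-Seidel method, Z-matrices, convergence rate, reversible Markov chains.
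**MSC2010:** 65F08, 65F10, 65N22, 60J10.

## La tasa de aceleración del método de Gauss-Seidel con el precondicionador recursivo $I+S_{max}$

**Resumen.** Sea $A$ una Z-matriz de orden $n$, simétrica, no singular y diagonalmente dominante, que acopla puntos vecinos de una malla de dimensión $d$. Probamos que $k$ pasos de $I+S_{max}$ dividen al menos por $c\,k^{2/(d+1)}$ el número de iteraciones necesarias para reducir el error a la mitad, salvo un término aditivo $O(\log(n\operatorname{cond}A))$. Las constantes no dependen del tamaño de la malla, de los coeficientes ni del orden de las incógnitas. Ejemplos con contraste polinomial muestran que el exponente es óptimo en esta clase si $d\ge2$.

**Palabras claves:** Precondicionamiento, método de Gauss-Seidel, Z-matrices, tasa de convergencia, cadenas de Markov reversibles.

## 1. Introduction

A large family of preconditioners for the Gauss-Seidel method is obtained by removing a few entries of a Z-matrix with row operations [6, 7, 9, 11, 12]. Write $A=M-N$, where $M$ is the lower triangular part of $A$, diagonal included. One sweep multiplies the error by $G=M^{-1}N$, so the work of the iteration is governed by
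$$\operatorname{it}(A)=\min\{m\ge1:\ \|G^m\|_\infty\le 1/2\},$$
the number of sweeps that halve every error. The purpose of a preconditioner $P$ is to make $\operatorname{it}(PA)$ much smaller than $\operatorname{it}(A)$.

The preconditioner $I+S_{max}$ of Kotakemori, Harada, Morimoto and Niki [9] removes the largest entry to the right of the diagonal in each row. Preconditioning in several stages appears in [8]. Arenas, Castillo and Yong [1] applied $I+S_{max}$ recursively, which gives matrices $A_0=A,A_1,A_2,\dots$. They showed that the spectral radius of the iteration matrix decreases and eventually vanishes, and they observed substantial gains on finite volume matrices with coefficient jumps of size $10^6$. Such comparison theorems do not say how large the gain is, or whether it survives mesh refinement and large jumps. We know of no earlier lower bound on the gain that grows with $k$ and is independent of the mesh.

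In this work we determine the worst-case rate. For symmetric diagonally dominant Z-matrices on a $d$-dimensional grid, with arbitrary coefficients and in any ordering, Theorem 3.1 gives
$$\operatorname{it}(A_k)\le C\left(k^{-2/(d+1)}\operatorname{it}(A)+\log(2n\operatorname{cond}_2A)\right).$$
The algorithm is that of [1], without modification. Theorem 3.2 needs symmetry but no grid. It shows that $n\sqrt{\operatorname{it}(A)}$ steps, up to a logarithmic factor, make a single sweep halve the error. Theorem 3.5 shows that the exponent $2/(d+1)$ is optimal for $d\ge2$, and that Theorem 3.2 is optimal up to logarithmic factors. Section 4 compares the exponent with the experiments of [1].

We use the familiar interpretation of elimination by random walks (see, for example, [13]) and standard facts on electrical networks [10]. The closest quantitative result known to us is due to Florescu, Peres and Rácz [5]: greedy toppling with the fixed kernel of the simple random walk carries a constant fraction of a unit mass to distance $R$ in $\Theta(R^{d+2})$ moves. We borrow their comparison of the largest mass with the average mass, which by itself leads to the exponent $2/(d+2)$. The better exponent comes from the fact that each row is combined with rows that are themselves improving. Lemma 2.4 measures this effect. It was suggested by the time reversal arguments for ladder epochs of random walks [4, Ch. XII].

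## 2. Preliminary results

Throughout, $A$ is a nonsingular $n\times n$ Z-matrix with $A\mathbf 1\ge0$, where $\mathbf 1$ is the vector of ones. We call such a matrix *admissible*. It is an M-matrix, so its principal submatrices have nonnegative inverses and $\rho(G)<1$ [2, 14].

Let $A_0=A$ and $A_k=(a^{(k)}_{ij})$. In each row $i<n$ choose a column $j>i$ that maximizes $|a^{(k)}_{ij}|$, and give the matrix $S_k$ the entry $|a^{(k)}_{ij}|/a^{(k)}_{jj}$ in position $(i,j)$. All other entries of $S_k$ are zero. Ties may be broken in any way. Put
$$A_{k+1}=(I+S_k)A_k,\qquad A_k=P_kA.$$
Thus $A_k$ is the matrix $IpS_{max}(A,k)$ of [1], and $P_k\ge0$ is unit upper triangular.

A step cancels the chosen entries. It does not decrease the modulus of any other off-diagonal entry, does not decrease row sums, and does not increase diagonal entries. Hence every $A_k$ is admissible. We write $A_k=M_k-N_k$ and $G_k=M_k^{-1}N_k$, and we denote the diagonal part of $A_k$ by $D_k$.

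We say that $A$ is *$(d,q)$-local* if the indices have positions $x_i\in\mathbb Z^d$, with at most $q$ indices at each position, such that $a_{ij}\ne0$ implies $\|x_i-x_j\|_\infty\le1$. The positions need not be related to the ordering, and the algorithm does not use them.

**Lemma 2.1.** *Let $A$ be admissible and let $\tau(A)=\|A^{-1}N\|_\infty$.*

*(a) If $c\ge0$, $f\le c$ on a set $\Omega$ and $Af\le0$ outside $\Omega$, then $f\le c$ everywhere.*

*(b) We have $\tau(A)/2\le\operatorname{it}(A)\le2\tau(A)+1$, $\ \|G\|_\infty\le\tau(A)$, and $(1-\rho(G))^{-1}\le1+\tau(A)$.*

*Proof.* For (a), the vector $c\mathbf 1-f$ is nonnegative on $\Omega$ and $A(c\mathbf 1-f)\ge0$ outside $\Omega$. Apply the nonnegative inverse of the principal submatrix indexed by the complement of $\Omega$.

For (b), note that $A^{-1}N=\sum_{m\ge1}G^m$, $G\ge0$ and $G\mathbf 1\le\mathbf 1$. The vectors $G^m\mathbf 1$ decrease, so $\|G^m\|_\infty\le\tau(A)/m$. Summing the series in blocks of length $\operatorname{it}(A)$ gives $\tau(A)\le2\operatorname{it}(A)$. Finally, $\rho(G)/(1-\rho(G))$ is an eigenvalue of $A^{-1}N$. ☑

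We associate with $A_k$ the Markov chain that jumps from $i$ to $j\neq i$ with probability $|a^{(k)}_{ij}|/a^{(k)}_{ii}$ and dies with the remaining probability. Death counts as a jump, and a jump to $j>i$ is called *upward*. Fix a starting index $o$ and define
$$y^{(k)}=A_k^{-T}e_o,\qquad J_k=(y^{(k)})^TD_k\mathbf 1,\qquad U_k=(y^{(k)})^TN_k\mathbf 1.$$
The expected number of visits to $i$ is $y_i^{(k)}a^{(k)}_{ii}$. So $J_k$ is the expected number of jumps and $U_k\le J_k$ is the expected number of upward jumps. With $g=y^{(0)}$ we have
$$\tau(A_k)=\max_oU_k,\qquad P_k^Ty^{(k)}=g,\qquad 0\le y^{(k)}\le g. \tag{1}$$
Let $m_i^{(k)}=\max_{j>i}|a_{ij}^{(k)}|$, with $m_n^{(k)}=0$.

**Lemma 2.2.** *For every admissible $A$ and every $k\ge0$,*
$$U_{k+1}\le U_k\qquad\text{and}\qquad \sum_iy_i^{(k)}m_i^{(k)}\le2(J_k-J_{k+1}).$$

*Proof.* Write $y=y^{(k)}$, $y'=y^{(k+1)}$ and $m=m^{(k)}$. Then $y=(I+S_k)^Ty'\ge y'$. A step removes $m_i$ from row $i$ of $N_k$ and, by diagonal dominance, adds entries of total size at most $m_i$. Hence $N_{k+1}\mathbf 1\le N_k\mathbf 1$, which proves the first claim.

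Since $S_kD_k\mathbf 1=m$ and $D_{k+1}\le D_k$,
$$J_k=y'^T(I+S_k)D_k\mathbf 1\ge J_{k+1}+y'^Tm.$$
Moreover $m\le D_k\mathbf 1$ gives $S_km\le m$, so $y^Tm=y'^T(m+S_km)\le2y'^Tm$. ☑

In the rest of this section $A$ is symmetric, $k$ is fixed and $y=y^{(k)}$. Then $Ag=e_o$, and
$$f^TAf'=\sum_{i<j}|a_{ij}|(f_i-f_j)(f_i'-f_j')+\sum_i(A\mathbf 1)_if_if_i'. \tag{2}$$
For $\varepsilon>0$ let $g\wedge\varepsilon$ be the entrywise minimum of $g$ and $\varepsilon$. Comparing the terms of (2) gives
$$(g\wedge\varepsilon)^TA(g\wedge\varepsilon)\le(g\wedge\varepsilon)^TAg\le\varepsilon. \tag{3}$$

We work on the level sets
$$\Omega_\varepsilon=\{i:\varepsilon/2<g_i\le\varepsilon\}\ \subset\ \Omega'_\varepsilon=\{i:\varepsilon/4<g_i\le2\varepsilon\}.$$
Put
$$\Lambda=\Lambda(A)=\lceil\log_2(2n\operatorname{cond}_2A)\rceil,\qquad \mathcal E=\{2^r/\operatorname{tr}A:\ r=1,\dots,\Lambda\}.$$
Since $g_i\operatorname{tr}A\le n\operatorname{cond}_2A$, the sets $\Omega_\varepsilon$ with $\varepsilon\in\mathcal E$ cover all indices outside $\Omega_*=\{i:g_i\le1/\operatorname{tr}A\}$. This last set is visited rarely:
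$$\sum_{i\in\Omega_*}y_ia_{ii}^{(k)}\le\sum_{i\in\Omega_*}g_ia_{ii}\le1. \tag{4}$$

**Lemma 2.3.** *Let $A$ be symmetric and admissible, and let $\varepsilon>0$. There is a vector $v$ with $0\le v\le y$, equal to $y$ on $\Omega_\varepsilon$ and zero outside $\Omega_\varepsilon'$, such that $z=P_k^Tv$ satisfies $0\le z\le\varepsilon$ and $z^TAz\le4\varepsilon$.*

*Proof.* Run the chain of $A_k$ from $o$. A *round* begins at the first visit to $\Omega_\varepsilon$ and lasts as long as the chain stays in $\Omega'_\varepsilon$. The next round begins at the next visit to $\Omega_\varepsilon$, and so on. Let $v_ia_{ii}^{(k)}$ be the expected number of visits to $i$ during rounds, and let $\beta_i$ be the expected number of rounds that begin at $i$. Then $0\le v\le y$, with $v=y$ on $\Omega_\varepsilon$ and $v=0$ outside $\Omega_\varepsilon'$.

Counting arrivals gives $A_k^Tv=\beta$ on $\Omega_\varepsilon'$, while $A_k^Tv\le0$ elsewhere. By symmetry $A_k^Tv=Az$, so $Az\le\beta$. The vector $\beta$ vanishes outside $\Omega_\varepsilon$, and on $\Omega_\varepsilon$ we have $z\le g\le\varepsilon$ by (1). Lemma 2.1(a) gives $z\le\varepsilon$ everywhere. Hence $z^TAz\le\varepsilon\sum_i\beta_i$.

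It remains to bound the expected number of rounds. Since $A_kg=P_ke_o\ge0$, the values of $g$ along the chain, taken to be zero after death, form a nonnegative supermartingale. So the probability that $g$ ever doubles its current value is at most $1/2$. A round therefore ends in $\{g>2\varepsilon\}$ with probability at most $1/2$. Otherwise it ends with $g\le\varepsilon/4$, and then the chain returns to $\Omega_\varepsilon$ with probability at most $1/2$. Thus each round is followed by another with probability at most $3/4$, and $\sum_i\beta_i\le4$. ☑

The next lemma says that a chain with few upward jumps has few jumps altogether.

**Lemma 2.4.** *If $A$ is symmetric and admissible, then $J_k^2\le12J_0(U_k+\Lambda)$ for all $k\ge0$. In particular, $J_0\le12(U_0+\Lambda)$.*

*Proof.* Let $E=N_kP_k^T\ge0$ and consider the symmetric matrix
$$P_kAP_k^T=M_kP_k^T-E.$$
The product $M_kP_k^T$ is lower triangular with diagonal $D_k$. So for $i<j$ the entries $(i,j)$ and $(j,i)$ of $P_kAP_k^T$ both equal $-E_{ij}$, and the entry $(i,i)$ equals $a_{ii}^{(k)}-E_{ii}$. It follows that, entrywise,
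$$D_k\le P_kAP_k^T+E+E^T.$$
Evaluating the quadratic forms at the nonnegative vector $v$ of Lemma 2.3, we obtain
$$\sum_{i\in\Omega_\varepsilon}a_{ii}^{(k)}y_i^2\le z^TAz+2v^TN_kz\le4\varepsilon+2\varepsilon\sum_{i\in\Omega_\varepsilon'}y_i(N_k\mathbf 1)_i.$$
Now use $g_i>\varepsilon/2$ on $\Omega_\varepsilon$ and sum over $\varepsilon\in\mathcal E$. Each index lies in at most three sets $\Omega'_\varepsilon$. Together with (4) and $y\le g$, this gives
$$\sum_{i:\,g_i>0}a_{ii}^{(k)}\frac{y_i^2}{g_i}\le1+8\Lambda+12U_k\le12(U_k+\Lambda).$$
Since $\sum_ia_{ii}^{(k)}g_i\le J_0$, the Cauchy-Schwarz inequality completes the proof. ☑

**Lemma 2.5.** *Let $A$ be symmetric, admissible and $(d,q)$-local, and let $R\ge1$ be an integer. In the chain of $A_k$, the expected number of jumps $i\to j$ with $\|x_i-x_j\|_\infty\ge2R$ is at most $97d\,(J_0/R^2+\Lambda)$.*

*Proof.* Fix $\varepsilon\in\mathcal E$ and a coordinate direction, and let $\xi_i$ be that coordinate of $x_i$. For $s\in\mathbb Z$ put
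$$\chi^s_i=\left(1-R^{-1}\operatorname{dist}\big(\xi_i,[sR,(s+1)R]\big)\right)^+,$$
$$X_s=\{i\in\Omega_\varepsilon:\ sR\le\xi_i<(s+1)R\},\qquad Y_s=\{j:\chi^s_j=0\}.$$
A jump from $\Omega_\varepsilon$ that changes $\xi$ by at least $2R$ goes from $X_s$ to $Y_s$ for some $s$.

Let $\varphi$ minimize $f^TAf$ among the vectors equal to $1$ on $X_s$ and to $0$ on $Y_s$. Then $A\varphi=0$ outside $X_s\cup Y_s$, and $0\le\varphi\le1$ by Lemma 2.1(a). Hence $A\varphi\ge0$ on $X_s$ and $A\varphi\le0$ on $Y_s$, so $\mathbf 1^T(A\varphi)^+=\varphi^TA\varphi$. For $i\in X_s$,
$$\sum_{j\in Y_s}|a_{ij}^{(k)}|\le(A_k\mathbf 1)_i+\sum_{j\ne i}|a_{ij}^{(k)}|(1-\varphi_j)=(A_k\varphi)_i\le\big(P_k(A\varphi)^+\big)_i.$$
Multiply by $y_i=v_i$ and sum, with $v$ and $z$ as in Lemma 2.3. The expected number of jumps from $X_s$ to $Y_s$ is then at most
$$z^T(A\varphi)^+\le\varepsilon\,\varphi^TA\varphi. \tag{5}$$

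We compare $\varphi$ with the vector $f^s$ defined by $f^s_i=\chi_i^s\psi_i$, where $\psi_i=\min\{1,(4g_i/\varepsilon-1)^+\}$. It equals $1$ on $X_s$ and $0$ on $Y_s$. Each index lies in the support of at most three vectors $\chi^s$, and $|\chi_i^s-\chi_j^s|\le1/R$ when $a_{ij}\ne0$. Insert
$$f_i^s-f_j^s=\chi_i^s(\psi_i-\psi_j)+\psi_j(\chi_i^s-\chi_j^s)$$
in (2) to get
$$\sum_s(f^s)^TAf^s\le6\,\psi^TA\psi+\frac{12}{R^2}\sum_{j:\,g_j>\varepsilon/4}a_{jj}.$$
The vector $\psi$ is obtained from $g\wedge\varepsilon$ by a $(4/\varepsilon)$-Lipschitz function that vanishes at zero. So $\psi^TA\psi\le16/\varepsilon$ by (2) and (3). The sum of (5) over $s$ is therefore at most
$$96+\frac{12\,\varepsilon}{R^2}\sum_{j:\,g_j>\varepsilon/4}a_{jj}.$$
The elements of $\mathcal E$ below $4g_j$ add up to at most $8g_j$. Summing over $\mathcal E$ thus gives at most $96(\Lambda+J_0/R^2)$. Finally, sum over the $d$ directions and use (4) for the jumps from $\Omega_*$. ☑

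## 3. The rate of the $IpS_{max}(A,k)$ preconditioner

### 3.1. Upper bounds

**Theorem 3.1.** *Let $A$ be symmetric, admissible and $(d,q)$-local. There is a constant $C$, depending only on $d$ and $q$, such that for all $k\ge1$*
$$\max\left\{\operatorname{it}(A_k),\ \frac1{1-\rho(G_k)}\right\}\le C\left(k^{-2/(d+1)}\operatorname{it}(A)+\Lambda(A)\right).$$

*Proof.* Fix $o$ and an integer $R\ge1$. At most $q(4R)^d$ indices lie at distance less than $2R$ from $x_i$, and every entry in row $i$ of $N_t$ is at most $m_i^{(t)}$. Lemmas 2.2 and 2.5 therefore give, for every $t$,
$$U_t\le2q(4R)^d(J_t-J_{t+1})+97d\,(J_0/R^2+\Lambda).$$
Average over $t=k,\dots,2k-1$ and use the monotonicity of $U_t$:
$$U_{2k}\le\frac{2q(4R)^d}{k}J_k+97d\,(J_0/R^2+\Lambda).$$
Take $R=\lceil k^{1/(d+1)}\rceil$, so that $R^d/k\le2^dk^{-1/(d+1)}$. Put
$$W_k=U_k+\Lambda,\qquad Z_k=k^{-2/(d+1)}J_0+\Lambda.$$
By Lemma 2.4, for some $C_1=C_1(d,q)\ge1$,
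$$W_{2k}\le C_1\left(\sqrt{Z_kW_k}+Z_k\right). \tag{6}$$
Since $Z_k\le4Z_{2k}$, the ratios $r_k=W_k/Z_k$ satisfy $r_{2k}\le4C_1(\sqrt{r_k}+1)$. Also $r_1\le1$. By induction $r_k\le64C_1^2$ whenever $k$ is a power of two, and monotonicity gives $U_k\le256C_1^2Z_k$ for all $k\ge1$.

Lemmas 2.4 and 2.1(b) give
$$J_0\le24\operatorname{it}(A)+12\Lambda. \tag{7}$$
Take the maximum over $o$ and apply Lemma 2.1(b) to $A_k$. ☑

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If $A$ is symmetric and admissible and $0<\delta<1$, then $\|G_k\|_\infty\le\delta$ for all*
$$k\ge C\delta^{-1}\,n\sqrt{\Lambda(A)\big(\operatorname{it}(A)+\Lambda(A)\big)}.$$

*Proof.* A row has at most $n$ entries, so $U_t\le2n(J_t-J_{t+1})$. Let $B_k=n^2J_0/k^2$ and $W_k=U_k+\Lambda$. Averaging as before and using Lemma 2.4, we get
$$U_{2k}\le 2nJ_k/k\le7\sqrt{B_kW_k}.$$
Hence (6) holds with $Z_k=B_k+\Lambda$ and $C_1=7$. The same induction gives $W_k=O(B_k+\Lambda)$, and so $U_{2k}=O(B_k+\sqrt{B_k\Lambda})$. The claim follows from (7), the monotonicity of $U_k$, and $\|G_k\|_\infty\le\max_oU_k$. ☑

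We apply these results to diffusion problems. Divide the unit cube into cells of side $h\le1/2$, and let $A$ be a two-point finite volume matrix for $-\nabla\cdot(\mathcal K\nabla p)$. Assume Dirichlet conditions on at least one face of the cube and no flow through the other faces. Assume also that the transmissibilities of all interior and Dirichlet cell faces lie, after scaling, in $[1,\gamma]$.

**Corollary 3.3.** *For these matrices, in any ordering, $\Lambda(A)=O(\log(\gamma/h))$ and $\operatorname{it}(A)=O(\gamma h^{-2})$, with constants depending only on $d$. In particular, for fixed $d$ and $\gamma$,*
$$1-\rho(G_k)\ge c\min\left\{k^{2/(d+1)}h^2,\ \frac1{\log(1/h)}\right\}\qquad(k\ge1),$$
*and $O\big(h^{-d-1}\sqrt{\log(1/h)}\big)$ steps give $\|G_k\|_\infty\le1/2$.*

*Proof.* The discrete Sobolev inequality [3] gives an exponent $r>2$ and a constant $C$, both depending only on $d$, such that
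$$\Big(h^d\sum_i|f_i|^r\Big)^{2/r}\le Ch^{d-2}f^TAf.$$
It implies $\operatorname{cond}_2A=O(\gamma h^{-2})$. Applied to $g\wedge\varepsilon$ and combined with (3), it gives
$$\#\{i:g_i\ge\varepsilon\}\le h^{-d}\min\{1,(Ch^{d-2}/\varepsilon)^{r/2}\}.$$
Integration over $\varepsilon$ yields $\sum_ig_i=O(h^{-2})$. Hence $U_0\le J_0=O(\gamma h^{-2})$. Now apply Lemma 2.1(b) and Theorems 3.1 and 3.2. ☑

Symmetry cannot be dropped from Theorem 3.1. Let $0<\theta<1$, and let the only nonzero entries of $A$ be $a_{ii}=1$, $a_{i,i-1}=-1$ and $a_{1n}=-\theta$. Folding the cycle shows that $A$ is $(1,2)$-local. Each step moves the entry $-\theta$ one column to the left, so $G_k\mathbf 1=\theta\mathbf 1$ and $\operatorname{it}(A_k)=\operatorname{it}(A)$ for all $k\le n-2$. Moreover $\Lambda(A)=o(\operatorname{it}(A))$ as $\theta\to1$.

A weaker bound survives, in terms of
$$T=\|A^{-1}D_0\|_\infty=\max_oJ_0.$$
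By the argument of Lemma 2.1(b), $T$ is comparable to the number of *Jacobi* sweeps that halve every error.

**Proposition 3.4.** *If $A$ is admissible and $(d,q)$-local, but not necessarily symmetric, then $\tau(A_k)\le C(d,q)\,k^{-1/(d+1)}T$ for all $k\ge1$.*

*Proof.* Fix $i$ and put $f_j=\|x_j-x_i\|_\infty$. Then $-Af\le D_0\mathbf 1$, and so
$$\sum_{j\ne i}|a_{ij}^{(t)}|f_j=-(P_tAf)_i\le(P_tD_0\mathbf 1)_i.$$
By (1), the expected total length of the jumps is at most $J_0$. Hence $U_t\le2q(2R)^d(J_t-J_{t+1})+J_0/R$. Average over $t<k$ and take $R=\lceil k^{1/(d+1)}\rceil$. ☑

### 3.2. Optimality of the exponent

**Theorem 3.5.** *For every $d\ge2$ there are constants $c,C>0$ such that, for infinitely many $k$, some symmetric admissible $(d,5)$-local matrix $A$ satisfies*
$$\Lambda(A)\le C\log k,\qquad \operatorname{it}(A_k)\ge c\log^2k,\qquad \operatorname{it}(A_k)\ge c\,(k\log^4k)^{-2/(d+1)}\operatorname{it}(A),$$
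*and $k\ge c\,n\sqrt{\operatorname{it}(A)}/\log^5n$. Consequently, the exponent $2/(d+1)$ in Theorem 3.1 cannot be increased, and Theorem 3.2 with $\delta=1/2$ is optimal up to logarithmic factors.*

*Proof.* The idea is to offer the first row many entries, each of which, once chosen, keeps that row busy for a long time. We describe $A$ as a network. An edge of conductance $\omega$ between $i$ and $j$ means $a_{ij}=a_{ji}=-\omega$, and the conductance from $i$ to the ground is the row sum $(A\mathbf 1)_i$. Let $R$ be a large integer and put
$$Q=\{0,\dots,R-1\}^d,\qquad \ell=2\left\lfloor \frac{R}{2\log^2R}\right\rfloor,\qquad K=R^{10d}.$$
The following vertices are placed at $x=(x_1,\dots,x_d)\in Q$.

- A *tree vertex* $c_x$. If $x\ne0$ and $x_a$ is its last nonzero coordinate, then $c_x$ is joined to its parent $c_{x-e_a}$ with conductance $100dR^{d+2-a}$. The root is $c_0$.
- A *leaf*, joined to $c_x$ with conductance $1/2$.
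- If $1\le x_d\le\ell$, a *drain vertex*. It is joined with conductance $K^3$ to the drain vertex at $x-e_d$, or to the ground if $x_d=1$. The drain vertices form $R^{d-1}$ lines.
- If $\ell/2<x_d\le\ell$, a *trigger* and a *store*. They are joined to $c_x$ with conductances $1$ and $1/2$, respectively, and to each other with conductance $K$. The store is joined to the drain vertex at $x$ with conductance $K^2$.

The root has index $1$. It is followed by the drain vertices in order of increasing $x_d$, then the stores, the triggers, the leaves, and the other tree vertices. Tree vertices and leaves form the *core*, and the remaining vertices are *outer*. There are $\Gamma=R^{d-1}\ell/2$ triggers, and we put $k_*=\lfloor\Gamma\ell/8\rfloor$. The matrix is symmetric, admissible and $(d,5)$-local.

If $p^T$ is row $i$ of $P_k$, then $p_i=1$ and $Ap\le0$ outside $\{i\}$. So all entries of $P_k$ lie in $[0,1]$, by Lemma 2.1(a).

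*Step 1: the tree.* Let $B$ be the Laplacian of the edges between tree vertices, with the row and column of the root deleted. Then $B^{-1}$ is symmetric and nonnegative. An edge in direction $a$ has at most $R^{d-a+1}$ tree vertices below it, and a path to the root has at most $dR$ edges. Adding the voltage drops along such a path gives
$$B^{-1}\mathbf 1\le0.01\cdot\mathbf 1.$$
Let $p\in[0,1]^n$ with $p_1=1$, and let $\mu=-Ap$. The other edges at a tree vertex have total conductance at most $2$. Therefore, on the tree vertices other than the root,
$$\mathbf 1-p\le B^{-1}(\mu+2\cdot\mathbf 1). \tag{8}$$

*Step 2: $T=O(R^3/\ell)$.* Consider the chain of $A$. In a weighted tree, the expected time to pass from a vertex to its parent is the sum of the weighted degrees in its subtree divided by the conductance of the edge. For the core this ratio is $O(R)$. So from any core vertex the chain reaches the root or leaves the core in expected time $O(R^2)$.

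Let $p$ equal $1$ at the root and $0$ on the outer vertices, with $Ap=0$ elsewhere. By (8), $p\ge0.98$ on the tree vertices. So the effective conductance from the root to the outer vertices is at least $\Gamma$. The weighted degrees in the core add up to $O(R^{d+2})$. Hence the chain started at the root leaves the core in expected time $O(R^{d+2}/\Gamma)=O(R^3/\ell)$.

From an outer vertex the chain moves from trigger to store to drain, and then performs a simple random walk on a line of length $\ell$, except with probability $O(1/K)$ per jump. It therefore dies within $10\ell^2$ jumps with probability at least $1/2$. Restarting when this fails, we obtain
$$T=O(R^3/\ell),\qquad \operatorname{it}(A)=O(R^3/\ell),\qquad\Lambda(A)=O(\log R). \tag{9}$$

*Step 3: the outer rows.* Entries below the diagonal never decrease in modulus, row sums never decrease, and diagonal entries never increase. So for every $k$, each outer row of $A_k$ has diagonal entry at least $K$. For the same reason, the chain of $A_k$ jumps from a trigger to its store, and from a store to its drain vertex, with probability at least $1-2/K$. Call these jumps *regular*.

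Let $w_1,\dots,w_\ell$ be a drain line, and let $w_0$ denote death. Call a jump from $w_s$ *regular* if it goes to $w_{s-1}$ or to one of $w_{s+1},\dots,w_\ell$. If $f$ is the indicator of $\{w_s,\dots,w_\ell\}$, then
$$(A_kf)_{w_s}=(P_kAf)_{w_s}\le K^3+\ell K^2.$$
The left side is the total weight of the jumps from $w_s$ that do not go up the line. At least $K^3$ of it belongs to the jump to $w_{s-1}$. Thus a jump from any outer vertex is irregular with probability at most $\ell/K$.

We claim that there is $k_0=O(\ell^2\log R)$ such that
$$\Pr(w_s\to w_{s-1})\ge1-\frac1{5\ell}\quad\text{in the chain of }A_k,\text{ for all }k\ge k_0\text{ and all }s. \tag{10}$$
Take $o=w_s$. The probability that an irregular jump ever occurs is at most $\eta=\ell T/K$, and $\eta(T+\ell+1)\le R^{-2}$ for large $R$. Before the first irregular jump, the number of jumps is at most $s$ plus $\ell$ times the number of upward jumps into the line. By Lemma 2.2, the latter number has expectation at most $2\ell(J_k-J_{k+1})$. After an irregular jump, at most $T$ further jumps are expected. Hence
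$$J_k-s-R^{-2}\le2\ell^2(J_k-J_{k+1}).$$
Since $J_0\le T$, it follows that $J_k-s\le2R^{-2}$ for $k\ge k_0=\lceil2\ell^2\log(R^2T)\rceil$.

On the other hand, a trajectory without irregular jumps has at least $s$ jumps, and at least $s+1$ if its first jump is not to $w_{s-1}$. So
$$1-\Pr(w_s\to w_{s-1})\le J_k-s+(s+1)\eta\le3R^{-2},$$
which proves (10).

*Step 4: the first row.* Consider the first $k_*$ steps. Let $p^T$ be the current first row of $P_k$, and let $\mu_j=|a_{1j}^{(k)}|=-(Ap)_j$ for $j>1$. When the first row *chooses* column $j$, the mass $\mu_j$ is redistributed according to the jump probabilities from $j$. At the same time $p^T$ increases by $\mu_j/a_{jj}^{(k)}$ times row $j$ of $P_k$.

We always have $\mu_j\le a_{11}=O(R^{d+1})$, and $k_*a_{11}\ell/K\le0.01$ for large $R$. By Step 3, all choices of outer vertices together therefore send at most $0.01$ of mass along irregular jumps, and add at most $0.01$ to any entry of $p$.

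Let $j$ be a leaf, trigger or store, joined to $c_x$ with conductance $\omega_j$. Initially $\mu_j=\omega_jp_{c_x}$. The tree vertices other than the root come last in the ordering, so their rows of $P_k$ are supported on tree vertices. Choosing one of them thus increases $\mu_j$ by exactly $\omega_j$ times the increase of $p_{c_x}$. As long as no leaf has been chosen, we conclude that:

1. every trigger has mass at most $1.01$;
2. $|\mu_j-\omega_jp_{c_x}|\le0.01$ if $j$ is a leaf, a trigger not yet chosen, or a store such that neither it nor its trigger has been chosen.

In addition, (8) gives:

3. if $\max_j\mu_j\le2$, then $p\ge0.96$ on the tree vertices.

Suppose that no leaf has been chosen and that some trigger has not been chosen. Then $\max_j\mu_j\ge0.95$ by properties 2 and 3. Leaves, and the stores covered by property 2, have mass at most $0.51$. By induction, as long as an unchosen trigger remains, no leaf is chosen and no store is chosen before its trigger.

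During this period, suppose that a trigger is chosen for the first time, at a step $k\ge k_0$. Then $\max_j\mu_j\le1.01$. So the trigger has mass at least $0.95$ and its store has mass at least $0.47$. After the step the store has mass at least $1.41$.

Follow this mass into the drain line and down it. It advances at most one vertex per step, and by Step 3 it loses a fraction at most $1/(5\ell)$ at each advance. It enters the line above height $\ell/2$. Hence, during each of the next $\ell/2$ steps, some entry of the row is at least $1.41\cdot0.9>1.01$, and no trigger is chosen.

The number of distinct triggers chosen in this period, within the first $k_*$ steps, is therefore at most
$$k_0+1+2k_*/\ell\le k_0+1+\Gamma/4.$$
Since $d\ge2$ and $\ell\log R=o(R)$, we have $k_0=o(\Gamma)$. So an unchosen trigger remains, and *no leaf is chosen in the first $k_*$ steps.*

*Step 5: conclusion.* We claim that $\sum_{j>1}\mu_j\ge R^d/4$ after $k_*$ steps. Otherwise, summing (8) and using the symmetry of $B^{-1}$ gives $\sum_{x}p_{c_x}\ge0.97R^d$. By property 2 the leaves alone then carry mass at least $0.47R^d$, a contradiction.

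Take $o=1$. The first column of $P_{k_*}$ is $e_1$, so $y^{(k_*)}_1=(A^{-1})_{11}$ by (1). If $f$ is the indicator of the core, the Cauchy-Schwarz inequality gives $(A^{-1})_{11}\ge1/(f^TAf)=2/(3\Gamma)$. Therefore
$$\operatorname{it}(A_{k_*})\ge\frac12U_{k_*}\ge\frac12\cdot\frac{2}{3\Gamma}\cdot\frac{R^d}4=\frac{R}{6\ell}\ge\frac{\log^2R}{6}.$$
By (9), $\operatorname{it}(A)/\operatorname{it}(A_{k_*})=O(R^2)$. Since $k_*\asymp R^{d+1}/\log^4R$ and $n\asymp R^d$, all the stated inequalities hold with $k=k_*$.

Finally, if $\alpha>2/(d+1)$, then both $k^{-\alpha}\operatorname{it}(A)$ and $\Lambda(A)$ are $o(\operatorname{it}(A_k))$ for these matrices. So Theorem 3.1 fails with the exponent $\alpha$. ☑

## 4. Comparison with numerical experiments

### 4.1. Finite volume matrices

We have not run new experiments. Table 4 of [1] reports iteration counts for a two-dimensional sand and shale problem with permeability contrast $10^6$. If the rate of Theorem 3.1 is attained there, the counts should be nearly proportional to $h^{-2}k^{-2/3}$. Table 1 shows the published counts divided by this quantity.

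| cells | $k=1$ | $k=5$ | $k=10$ | $k=15$ | $k=20$ | $k=25$ |
|---|---|---|---|---|---|---|
| $20\times20$ | 1.20 | 1.45 | 1.38 | 1.44 | 1.46 | 1.47 |
| $40\times40$ | 1.32 | 1.64 | 1.53 | 1.58 | 1.57 | 1.60 |
| $80\times80$ | – | 1.61 | 1.50 | 1.56 | 1.56 | 1.61 |
| $160\times160$ | – | – | – | – | – | 1.53 |

**Table 1.** Iteration counts of [1, Table 4] multiplied by $h^2k^{2/3}$. A dash marks a run that reached the iteration limit.

For $k\ge5$ the counts range from 69 to 4589, while the rescaled values stay between 1.38 and 1.64. These runs use a residual stopping criterion and small values of $k$. They suggest, but do not prove, that the worst-case exponent is also the exponent of this benchmark.

### 4.2. Computational cost

Our bounds count sweeps, not arithmetic operations. In [1, Table 8] the number of nonzero entries grows faster than $k^{2/3}$, so we do not claim a reduction of the total work when $A_k$ is stored explicitly. Theorem 3.5 also limits what a better implementation could guarantee. For $d\ge2$ the worst-case gain is sublinear in $k$, so it does not compensate for a sweep whose cost grows linearly with $k$.

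## 5. Concluding remarks

For symmetric diagonally dominant Z-matrices on $d$-dimensional grids, $k$ steps of $I+S_{max}$ reduce the number of Gauss-Seidel sweeps by a factor of order at least $k^{2/(d+1)}$, until that number reaches the order of $\log(n\operatorname{cond}_2A)$. The mesh size and the coefficient jumps enter only through this logarithm, and the ordering does not enter at all. For $d\ge2$ no larger exponent holds in this class.

The extremal matrices have up to five unknowns per grid point, coefficients of polynomial contrast and a specially chosen ordering. We have not shown that the exponent is exact for $d=1$, or for the constant coefficient Laplacian in lexicographic order. A rate for the block preconditioner of [1] also remains to be found.
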